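\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prh}{\widehat{\Pr}}

\begin{document}
\title{Relative accuracy of spectral HMM estimates:\\
a counterexample, and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequence probabilities of a Hidden Markov Model (HMM) can be estimated
from three moments of a low dimensional projection of its output. The main
theorem of Foster, Rodu and Ungar \cite{fru} gives a sample size at which these
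estimates are said to have small \emph{relative} error. That theorem cannot be
proved as stated, because it is false: it fails on two state chains, for their
estimator and for every other. It becomes true when their parameter $\Lambda$
is replaced by one involving the smallest transition probability. We prove this
with one concentration inequality, one matrix identity and one induction. The
sample size has no explicit dependence on the vocabulary, and its power of the
smallest transition probability is optimal for this estimator. We also give an
$L_1$ bound that allows zero transition probabilities, and a weaker error bound
that holds under the original hypotheses.
\end{abstract}

\section{Introduction}

When an HMM has few states and many possible observations, as in models of
text, one hopes to learn it at a cost governed by the states alone. Hsu, Kakade
and Zhang \cite{hsu} gave a closed form estimator built from counts of triples
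of observations. Foster, Rodu and Ungar \cite{fru} projected all three members
of each triple to the dimension of the hidden state, and stated that the
resulting estimator recovers the probability of any sequence to within a factor
$1\pm\epsilon$.

Our aim was a simpler proof of that statement at full strength. No such proof
exists, since the statement is false. The estimator itself is sound, and most
of this note is a short proof of a relative error bound under a corrected
hypothesis. The idea is to measure errors in the coordinates of the hidden
state, where all true quantities are nonnegative and nothing cancels.

\subsection{HMM set-up and notation}

There are $m\ge2$ hidden states and $v$ possible observations, or words. Let
$T_{ij}=\Pr(h_{k+1}=i\mid h_k=j)$, $O_{xj}=\Pr(x_k=x\mid h_k=j)$ and
$\pi_j=\Pr(h_1=j)$. Write $\delta_x$ for a standard basis vector, $\one$ for
the all ones vector, and $A_x=T\diag(O^\top\delta_x)$. Summing over hidden
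paths gives the operator formula of \cite{jaeger},
\[
\Pr(x_{1:t})=\one^\top A_{x_t}\cdots A_{x_1}\pi .
\]
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and
$\|\cdot\|_F$ is the Euclidean norm of the entries of an array. Absolute values
of vectors, and inequalities between them, are entrywise. Throughout,
$\epsilon,\delta\in(0,1)$ and
\[
\beta_k=(1+\epsilon)^{1/k}-1\approx\epsilon/k .
\]

\subsection{The reduced dimension model}

As in \cite{fru}, we are given a $v\times m$ matrix $U$ with orthonormal
columns and $\range(O)\subset\range(U)$. Put $y_k=U^\top\delta_{x_k}$. Then
$\|y_k\|\le1$, and in particular $|U_{ij}|\le1$. The three moments are
\[
\mu=E(y_1),\qquad \Sigma=E(y_2y_1^\top),\qquad
K(a)=E\big((y_2^\top a)\,y_3y_1^\top\big),
\]
and the tensor $K$ has entries $K_{ijk}=K(\delta_j)_{ik}$. We always assume
that the smallest singular value $\sigma_m$ of $\Sigma$ is positive. Let
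$\wh\mu,\wh\Sigma,\wh K$ be the corresponding averages over $N$ independent
triples $(x_1,x_2,x_3)$. The estimator is\footnote{The formulas for $\wh\Sigma$
and $\wh K(y)$ printed in \cite{fru} are transposed relative to their
definitions of $\Sigma$ and $K(y)$. We follow the definitions. The
counterexample works unchanged under either reading.}
\begin{equation}\label{eq:phat}
\Prh(x_{1:t})=\wh\mu^\top\wh\Sigma^{-1}\,\wh K(y_t)\wh\Sigma^{-1}\cdots
\wh K(y_1)\wh\Sigma^{-1}\,\wh\mu .
\end{equation}
With the true moments this product telescopes to $\Pr(x_{1:t})$, by the
following identities from \cite{hsu,fru}. We include their proof.

\begin{lemma}\label{lem:rep}
The matrix $S=U^\top O$ is invertible, $O=US$, and for $y=U^\top\delta_x$,
\[
S^\top y=O^\top\delta_x,\qquad \mu=S\pi,\qquad
\mu^\top\Sigma^{-1}=\one^\top S^{-1},\qquad K(y)\Sigma^{-1}=SA_xS^{-1}.
\]
\end{lemma}

\begin{proof}
The range condition gives $O=UU^\top O=US$, and so $S^\top y=O^\top\delta_x$.
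Given the hidden states, the $y_k$ are independent with means $S\delta_{h_k}$.
Hence, with $R=T\diag(\pi)S^\top$,
\begin{equation}\label{eq:moments}
\mu=S\pi=R^\top\one,\qquad \Sigma=SR,\qquad K(a)=ST\diag(S^\top a)R .
\end{equation}
Since $\Sigma$ is invertible, so are $S$ and $R$. Now substitute
$\Sigma^{-1}=R^{-1}S^{-1}$.
\end{proof}

\subsection{Comparison to Foster et al.}

Let $\Lambda$ be the least absolute value of an entry of $\mu$, $\Sigma^{-1}$
or $K$. In the setting above, Theorem~1 of \cite{fru} asserts the following.

\begin{claim}
If
\begin{equation}\label{eq:fru}
N\ge\frac{128\,m^2}{\beta_{2t+3}^2\,\Lambda^2\sigma_m^4}\log\frac{2m}{\delta},
\end{equation}
then $1-\epsilon\le|\Prh(x_{1:t})/\Pr(x_{1:t})|\le1+\epsilon$ with probability
at least $1-\delta$.
\end{claim}

The argument in \cite[Lemma~3]{fru} expands (\ref{eq:phat}) into monomials,
bounds the relative error of each, and assigns the same relative error to their
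sum. The last step requires the monomials to share a sign, which they do not
(Section~\ref{sec:signs}). Our results are as follows.
\begin{enumerate}
\item The Claim is false for every $t\ge2$ (Theorem~\ref{thm:false}).
\item It is true, for all sequences at once, if $\Lambda$ is redefined and
nothing else is changed. In fact a smaller sample suffices
(Theorem~\ref{thm:main} and Corollary~\ref{cor:repair}).
\item With the original $\Lambda$, the error is at most $\epsilon$ times the
sum of the absolute values of the monomials. This bound has a version that can
be checked from the data (Theorem~\ref{thm:abs}).
\end{enumerate}
The second result gives up a feature that \cite{fru} sought, since its
hypothesis refers to the hidden transition matrix. Like \cite{fru}, we do not
treat the estimation of $U$.

\section{Theorems}

We begin with the counterexample. Rotating $U$ can make $\Lambda$ large, but it
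cannot help us estimate a transition that never appears in the sample.

\begin{theorem}\label{thm:false}
Fix $t\ge2$, $\epsilon$ and $\delta$. For every large $N$ there are a two state
HMM and a $U$ satisfying all hypotheses of the Claim, such that the constant
sequence of length $t$ has $\Pr(1,\dots,1)>0$, while $\Prh(1,\dots,1)=0$ with
probability tending to $1$ as $N\to\infty$. If $\delta<1/2$, the Claim also
fails for every other estimator based on $U$ and the $N$ triples.
\end{theorem}

\begin{proof}
Take $m=v=2$ and
\begin{equation}\label{eq:example}
O=I,\qquad \pi=\frac12\begin{pmatrix}1\\1\end{pmatrix},\qquad
T=\begin{pmatrix}\tau&1-\tau\\1-\tau&\tau\end{pmatrix},\qquad
U=\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}.
\end{equation}
Words $1$ and $2$ project to the orthonormal vectors $p=(3,4)^\top/5$ and
$q=(4,-3)^\top/5$. At $\tau=0$ the only triples are $121$ and $212$. Then
$\Sigma=(pq^\top+qp^\top)/2$ and $\mu=(7,1)^\top/10$, and
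\[
\Sigma^{-1}=\frac2{25}\begin{pmatrix}24&7\\7&-24\end{pmatrix},\quad
K(\delta_1)=\frac1{250}\begin{pmatrix}84&12\\12&91\end{pmatrix},\quad
K(\delta_2)=\frac1{250}\begin{pmatrix}37&-84\\-84&-12\end{pmatrix}.
\]
So $\sigma_m=1/2$ and $\Lambda=12/250$. Now take $\tau=N^{-2}$. By continuity
the right side of (\ref{eq:fru}) has a finite limit as $N\to\infty$, so
(\ref{eq:fru}) holds for large $N$. Also $\Pr(1,\dots,1)=\tau^{t-1}/2>0$.

With probability $(1-\tau)^{2N}(1-2^{1-N})\to1$, the sample contains both
$121$ and $212$, and nothing else. If their frequencies are $a$ and $b$, then
\[
\wh\Sigma=a\,qp^\top+b\,pq^\top,\qquad
\wh\Sigma^{-1}=pq^\top/a+qp^\top/b,\qquad \wh K(p)=b\,qq^\top .
\]
Since $q^\top\wh\Sigma^{-1}q=0$, we get $\wh K(p)\wh\Sigma^{-1}\wh K(p)=0$, and
hence $\Prh(1,\dots,1)=0$.

For a general estimator, compare $\tau=N^{-2}$ with $\tau=cN^{-2}$, where
$c=2(1+\epsilon)/(1-\epsilon)$. The Claim confines $|\Prh(1,\dots,1)|$ to
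disjoint intervals in these two models. In each model the law of the sample is
within total variation distance $2N\tau\to0$ of its law at $\tau=0$. The two
success probabilities therefore sum to at most $1+o(1)$, which is eventually
less than $2(1-\delta)$.
\end{proof}

The same example refutes the checkable version of the Claim
\cite[Corollary~3]{fru}. The empirical values of $\Lambda$ and $\sigma_m$ tend
in probability to $12/250$ and $1/2$, so they pass its test. It also refutes
the KL bound \cite[Corollary~2]{fru}, read as a consequence of (\ref{eq:fru}),
because $\Prh(1,1)=0$ while $\Prh(1)=a>0$.

The example points to the missing parameter.

\begin{definition}
Let $\tau$ be the smallest entry of $T$ and $\pi$. Let $\omega$ be the smallest
singular value of $O$, or equivalently of $S$.
\end{definition}

Clearly $\tau\le1/m$. The columns of $S$ have the same norms as those of $O$,
which are at most $1$. So $R=\sum_j\pi_j(T\delta_j)(S\delta_j)^\top$ has norm
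at most $1$, and from $S^{-1}=R\Sigma^{-1}$ we get
\begin{equation}\label{eq:order}
\sigma_m\le\omega\le1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $t\ge1$ and
\[
N_0=\frac{144}{\beta_{t+2}^2\,\omega^4\sigma_m^2}\log\frac e\delta .
\]
\begin{enumerate}
\item[(a)] If $\tau>0$ and $N\ge N_0/\tau^4$, then with probability at least
$1-\delta$, every sequence of length $k\le t$ satisfies
\[
1-\epsilon\le\frac{\Prh(x_{1:k})}{\Pr(x_{1:k})}\le1+\epsilon .
\]
\item[(b)] Whatever the value of $\tau$, if $N\ge m^3N_0$, then with
probability at least $1-\delta$,
\[
\sum_{x_{1:t}}\big|\Prh(x_{1:t})-\Pr(x_{1:t})\big|\le\epsilon .
\]
\end{enumerate}
\end{theorem}

No lower bound on the entries of $O$ is needed, so part (a) covers arbitrarily
rare words. We record two consequences before giving the proof.

\begin{corollary}\label{cor:repair}
The Claim is true with $\Lambda$ replaced by $\tau^2\omega$.
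\end{corollary}

\begin{proof}
We have $128m^2\ge144$, $2m\ge e$ and $\beta_{2t+3}\le\beta_{t+2}$, and
(\ref{eq:order}) gives $\omega^2\sigma_m^4\le\omega^4\sigma_m^2$. So the
modified (\ref{eq:fru}) implies $N\ge N_0/\tau^4$.
\end{proof}

\begin{corollary}
For $t\ge2$ let $\Prh(x_t\mid x_{1:t-1})=\Prh(x_{1:t})/\Prh(x_{1:t-1})$. On the
event of Theorem~\ref{thm:main}(a),
\[
E_{x_{1:t}}\log\frac{\Pr(x_t\mid x_{1:t-1})}{\Prh(x_t\mid x_{1:t-1})}
\le\log\frac{1+\epsilon}{1-\epsilon}.
\]
\end{corollary}

\begin{proof}
Part (a) at lengths $t$ and $t-1$ gives this bound for each sequence.
\end{proof}

The proof of Theorem~\ref{thm:main} has three steps. We bound the errors in the
moments, move them to hidden coordinates, and follow them along the sequence.
Write $\Delta\mu=\wh\mu-\mu$, and likewise $\Delta\Sigma$ and $\Delta K$. Set
\[
\eta=3\sqrt{\frac{\log(e/\delta)}N},\qquad
\gamma=\frac{4\eta}{\omega^2\sigma_m},\qquad w_x=\sum_jO_{xj}.
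\]

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, each of $\|\Delta\mu\|$,
$\|\Delta\Sigma\|_F$ and $\|\Delta K\|_F$ is at most $\eta$.
\end{lemma}

\begin{proof}
McDiarmid's inequality \cite{mcdiarmid} says that if a function $f$ of $N$
independent variables changes by at most $c$ when one variable changes, then
$\Pr(f>Ef+u)\le\exp(-2u^2/(Nc^2))$. Let $f$ be the Euclidean norm of
$(\Delta\mu,\Delta\Sigma,\Delta K)$. This is the deviation of an average of $N$
independent vectors of norm at most $\sqrt3$. So
$Ef\le(Ef^2)^{1/2}\le\sqrt{3/N}$, and we may take $c=2\sqrt3/N$. With
probability at least $1-\delta$, therefore,
$f\le\sqrt{3/N}+\sqrt{6\log(1/\delta)/N}$, which is at most $\eta$ by
Cauchy--Schwarz.
\end{proof}

For the analysis only, define
\[
\wh\pi=S^{-1}\wh\mu,\qquad
\wh A_x=S^{-1}\wh K(U^\top\delta_x)\wh\Sigma^{-1}S,\qquad
\wh u^\top=\wh\mu^\top\wh\Sigma^{-1}S,
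\]
so that $\Prh(x_{1:t})=\wh u^\top\wh A_{x_t}\cdots\wh A_{x_1}\wh\pi$. The point
of the next lemma is the factor $w_x$: the operator of a rare word has a
proportionally small error.

\begin{lemma}\label{lem:hidden}
Suppose $\gamma\le1$. On the event of Lemma~\ref{lem:conc}, $\wh\Sigma$ is
invertible and, for all $x$ and $j$,
\[
\|\wh\pi-\pi\|\le\gamma,\qquad
\|(\wh A_x-A_x)\delta_j\|\le\gamma w_x,\qquad
|\wh u_j-1|\le\sqrt m\,\gamma .
\]
\end{lemma}

\begin{proof}
First, $\|\wh\pi-\pi\|=\|S^{-1}\Delta\mu\|\le\eta/\omega\le\gamma$. Since
$\eta\le\sigma_m/2$, we have $\|\wh\Sigma^{-1}\|\le2/\sigma_m$, so
$z=\wh\Sigma^{-1}S\delta_j$ has norm at most $2/\sigma_m$. Apply the identity
\[
\wh X\wh\Sigma^{-1}-X\Sigma^{-1}
=(\Delta X-X\Sigma^{-1}\Delta\Sigma)\,\wh\Sigma^{-1}
\]
to $X=K(y)$, where $y=U^\top\delta_x$, and to $X=\mu^\top$. By
Lemma~\ref{lem:rep},
\[
(\wh A_x-A_x)\delta_j=\big(S^{-1}\Delta K(y)-A_xS^{-1}\Delta\Sigma\big)z,
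\qquad
\wh u_j-1=\big(\Delta\mu^\top-\one^\top S^{-1}\Delta\Sigma\big)z .
\]
From $S^\top y=O^\top\delta_x$ we get $\|y\|\le w_x/\omega$, and so
$\|\Delta K(y)\|\le\eta w_x/\omega$. The entries of $A_x$ are nonnegative with
sum $w_x$, so $\|A_x\|\le w_x$. The two brackets therefore have norms at most
$2\eta w_x/\omega^2$ and $2\sqrt m\,\eta/\omega^2$. Multiply by
$\|z\|\le2/\sigma_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta=\beta_{t+2}$. The hypothesis of (a) says $\gamma\le\tau^2\beta$, and
that of (b) says $m^{3/2}\gamma\le\beta$. Either gives
$\sqrt m\,\gamma\le\beta\le1$. Work on the event of Lemma~\ref{lem:conc}. Put
$\alpha_k=A_{x_k}\cdots A_{x_1}\pi$ and
$\wh\alpha_k=\wh A_{x_k}\cdots\wh A_{x_1}\wh\pi$. Then $\alpha_k\ge0$,
$\|\alpha_k\|_1=\Pr(x_{1:k})$, and
\begin{gather}
\wh\alpha_k-\alpha_k=A_{x_k}(\wh\alpha_{k-1}-\alpha_{k-1})
 +(\wh A_{x_k}-A_{x_k})\wh\alpha_{k-1},\label{eq:step}\\
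\big|\Prh(x_{1:k})-\Pr(x_{1:k})\big|
 \le\|\wh\alpha_k-\alpha_k\|_1+\beta\|\wh\alpha_k\|_1,\label{eq:end}
\end{gather}
where (\ref{eq:end}) uses $|\wh u_j-1|\le\beta$.

(a) Each $\alpha_k$ is either $\pi$ or $T$ times a nonnegative vector, so
$\alpha_k\ge\tau\|\alpha_k\|_1\one$. Using this at times $k$ and $k-1$,
\begin{equation}\label{eq:floor}
\alpha_k\ \ge\ \tau\Big(\sum_jO_{x_kj}\,[\alpha_{k-1}]_j\Big)\one
\ \ge\ \tau^2w_{x_k}\|\alpha_{k-1}\|_1\one .
\end{equation}
We show by induction that
$|\wh\alpha_k-\alpha_k|\le((1+\beta)^{k+1}-1)\alpha_k$. For $k=0$ this follows
from $\gamma\le\tau\beta$. Assume it for $k-1$. As $A_{x_k}\ge0$, the first
term of (\ref{eq:step}) is at most $((1+\beta)^k-1)\alpha_k$ in absolute value.
By Lemma~\ref{lem:hidden} and (\ref{eq:floor}), the second is at most
\[
\gamma w_{x_k}(1+\beta)^k\|\alpha_{k-1}\|_1\one\le\beta(1+\beta)^k\alpha_k .
\]
Adding the two completes the induction. Now (\ref{eq:end}) bounds the relative
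error by $(1+\beta)^{k+2}-1\le\epsilon$.

(b) Let $d_k=\sum_{x_{1:k}}\|\wh\alpha_k-\alpha_k\|_1$, so that
$d_0\le\sqrt m\,\gamma\le\beta$ and
$\sum_{x_{1:k}}\|\wh\alpha_k\|_1\le1+d_k$. Since $\sum_xA_x=T$ and
$\sum_xw_x=m$, every vector $z$ satisfies
\[
\sum_x\|A_xz\|_1\le\|z\|_1,\qquad
\sum_x\|(\wh A_x-A_x)z\|_1\le m^{3/2}\gamma\|z\|_1\le\beta\|z\|_1 .
\]
So (\ref{eq:step}) gives $1+d_k\le(1+\beta)(1+d_{k-1})$. By (\ref{eq:end}), the
total error is at most $d_t+\beta(1+d_t)\le(1+\beta)^{t+2}-1=\epsilon$.
\end{proof}

It remains to say what the original hypothesis does give. Expand
$\mu^\top\Sigma^{-1}K(y_t)\cdots K(y_1)\Sigma^{-1}\mu$ into monomials. Each is
a product of $2t+3$ entries of $\mu$, $\Sigma^{-1}$ and $K$, and one coordinate
of each $y_k$. Let $M(x_{1:t})$ be the sum of their absolute values. It is the
same matrix product with every entry of $\mu,\Sigma^{-1},K,y_k$ replaced by its
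absolute value. Let $\wh M,\wh\Lambda,\wh\sigma_m$ be the empirical versions of
$M,\Lambda,\sigma_m$.

\begin{theorem}\label{thm:abs}
With probability at least $1-\delta$, the following hold for all $x_{1:t}$:
\begin{align*}
2\eta\le\beta_{2t+3}\Lambda\sigma_m^2\quad&\Longrightarrow\quad
 \big|\Prh(x_{1:t})-\Pr(x_{1:t})\big|\le\epsilon M(x_{1:t}),\\
2\eta\le\beta_{2t+3}\wh\Lambda\wh\sigma_m^2\quad&\Longrightarrow\quad
 \big|\Prh(x_{1:t})-\Pr(x_{1:t})\big|\le\epsilon\wh M(x_{1:t}).
\end{align*}
The first condition is
$N\ge36\log(e/\delta)/(\beta_{2t+3}^2\Lambda^2\sigma_m^4)$, which follows from
(\ref{eq:fru}).
\end{theorem}

\begin{proof}
Let $\beta=\beta_{2t+3}$, work on the event of Lemma~\ref{lem:conc}, and assume
the first condition. As $\beta,\Lambda,\sigma_m\le1$, we have
$\eta\le\beta\Lambda$ and $\eta\le\sigma_m/2$. Hence
$\|\wh\Sigma^{-1}-\Sigma^{-1}\|=\|\Sigma^{-1}\Delta\Sigma\,\wh\Sigma^{-1}\|
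\le2\eta/\sigma_m^2\le\beta\Lambda$. So every entry of $\mu$, $\Sigma^{-1}$ and
$K$ has relative error at most $\beta$, and every monomial has relative error
at most $(1+\beta)^{2t+3}-1=\epsilon$. The triangle inequality gives the first
implication. For the second, exchange the true and empirical moments.
\end{proof}

In the second implication, both the condition and the error bound can be
computed from the sample. It certifies relative accuracy for any sequence with
$\epsilon\wh M(x_{1:t})$ small compared to $\Prh(x_{1:t})$.

\section{Discussion: effect of $\Lambda$, $\tau$ and $\omega$ on accuracy}

\subsection{Cancellation among the monomials}\label{sec:signs}

Theorem~\ref{thm:abs} would give the Claim if $M(x_{1:t})=\Pr(x_{1:t})$. When
$\Lambda>0$, this fails for every sequence of positive probability. Indeed,
(\ref{eq:moments}) gives
\[
\mu^\top\Sigma^{-1}K(\delta_j)\Sigma^{-1}=\delta_j^\top .
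\]
Choose $j$ with $[y_t]_j\ne0$, and a coordinate other than $j$. In that
coordinate the left side is a sum of nonzero products that equals zero, so it
has terms of both signs. Extending these by a common nonzero choice of the
remaining factors gives monomials of both signs.

\subsection{Sharpness of the sample size}

The dependence on $\tau$ and on the singular values in Theorem~\ref{thm:main}
is a property of the estimator. Fix $t=3$ and $\delta$. All the sample sizes
above behave like $B/\epsilon^2$ as $\epsilon\to0$. Call $B>0$
\emph{sufficient} for an HMM if there are sample sizes
$N(\epsilon)\sim B/\epsilon^2$ at which, for all small $\epsilon$, the
estimator (\ref{eq:phat}) has error at most $\epsilon$ with probability at
least $1-\delta$.

\begin{proposition}\label{prop:sharp}
There is a constant $c=c(\delta)>0$ for which the following hold.
\begin{enumerate}
\item[(a)] There are two state HMMs with $\omega$ and $\sigma_m$ bounded below
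and $\tau\to0$, for which every $B$ sufficient for relative error is at least
$c\,\tau^{-4}$.
\item[(b)] There are three state HMMs with $\Lambda$ bounded below and
$\omega\asymp\sigma_m\to0$, for which every $B$ sufficient for $L_1$ error is
at least $c\,\omega^{-4}\sigma_m^{-2}$.
\end{enumerate}
\end{proposition}

The proof is in the appendix, and nothing above depends on it. In part (b) the
lower bound has order $\sigma_m^{-6}$, whereas (\ref{eq:fru}) has order
$\sigma_m^{-4}$. So the $L_1$ bound \cite[Corollary~1]{fru} also fails at the
sample size (\ref{eq:fru}).

\section{Prior work and conclusion}

The estimator and the goal of relative accuracy are due to \cite{fru}.
Theorem~\ref{thm:abs} is their argument, with a single vector concentration
bound and with the last step corrected in the way familiar from rounding error
analysis \cite{higham}. The two point argument in Theorem~\ref{thm:false} is
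Le Cam's standard method.

The closest earlier proof is that of \cite{hsu}. From it we take the use of
McDiarmid's inequality, the passage to hidden coordinates, and the induction in
Theorem~\ref{thm:main}(b). Their KL bound assumes that every entry of every
$A_x$ is at least some constant, which can be no larger than $1/(mv)$. What we
add is that for the reduced estimator the same factor $w_x$ appears in the
error (Lemma~\ref{lem:hidden}) and in the lower bound (\ref{eq:floor}), so
only the hidden chain has to be positive. Positive transition probabilities are
a common assumption when parameter errors are propagated through an HMM filter;
see for example \cite{decastro}.

Zhao and Poupart \cite{zhao} observed that the estimator of \cite{hsu} often
returns negative probabilities, and pointed out that additive guarantees allow
this. Ma and Rodu \cite{ma} proved a central limit theorem for
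(\ref{eq:phat}), and our appendix evaluates its variance in a special case. We
know of no earlier counterexample to the Claim, or correction of it.

In summary, $\Lambda$ and $\sigma_m$ do not control relative error, because
they can stay large while a transition becomes arbitrarily rare. Once rare
transitions are accounted for, the reduced dimension estimator has the relative
accuracy that \cite{fru} aimed for, however rare the words.

\section*{Appendix: supplemental material}

For a set $W$ of words, let $A_W=\sum_{x\in W}A_x$,
$y_W=\sum_{x\in W}U^\top\delta_x$ and $g=Uy_W$. Thus $g$ is the orthogonal
projection of the indicator vector of $W$ onto $\range(O)$. Let $\Pr(W^3)$ and
$\Prh(W^3)$ denote sums over all triples of words from $W$. By linearity, with
$L=K(y_W)$,
\begin{equation}\label{eq:nine}
\Pr(W^3)=\mu^\top\Sigma^{-1}L\Sigma^{-1}L\Sigma^{-1}L\Sigma^{-1}\mu ,
\end{equation}
and $\Prh(W^3)$ is the same smooth function of the empirical moments. By the
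central limit theorem and the delta method, $\sqrt N(\Prh(W^3)-\Pr(W^3))$ tends
in law to a centered normal variable. Its variance $V$ is continuous in $T$
wherever $\Sigma$ is invertible. Consequently, if
$|\Prh(W^3)-\Pr(W^3)|\le\rho\epsilon$ with probability at least $1-\delta$ at
sample sizes $N(\epsilon)\sim B/\epsilon^2$, then
\begin{equation}\label{eq:B}
B\ge\zeta^2V/\rho^2,
\end{equation}
where $\zeta>0$ is the $1-\delta/2$ quantile of the standard normal law.

\begin{lemma}\label{lem:var}
If $A_W^2=0$, then $V=E\big(g_{x_1}^2g_{x_2}^2g_{x_3}^2\big)$.
\end{lemma}

\begin{proof}
Here $L\Sigma^{-1}L=SA_W^2R=0$. Differentiating any factor of (\ref{eq:nine})
other than the middle $L$ leaves such a block intact, and so contributes
nothing. By (\ref{eq:moments}), $\mu^\top\Sigma^{-1}L\Sigma^{-1}=y_W^\top$ and
$\Sigma^{-1}L\Sigma^{-1}\mu=y_W$. The first order error is therefore
$y_W^\top\Delta K(y_W)y_W$. This is the sample average of
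$g_{x_1}g_{x_2}g_{x_3}$ minus its mean, and the mean is
$y_W^\top Ly_W=\Pr(W^3)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Keep $T$ and $\pi$ from (\ref{eq:example}). Let $O$ have columns
$(2,1,0)^\top/3$ and $(0,1,2)^\top/3$, let $U$ be an orthonormal basis of its
range, and let $W=\{1\}$. Then $\omega$ is constant, $\sigma_m$ has a positive
limit as $\tau\to0$, and $g=(5,2,-1)^\top/6$. At $\tau=0$ we have $A_W^2=0$,
and $g$ has no zero entry, so $V>0$ by Lemma~\ref{lem:var}. By continuity $V$
is bounded below for small $\tau$. Apply (\ref{eq:B}) with
$\rho=\Pr(1,1,1)=4\tau^2/27$.

(b) The vocabulary consists of words $1,2,3$ and a set $W$ of $n$ further
words. Let $f=n^{-1/2}\sum_{x\in W}\delta_x$ and $r=1/(1+\sqrt n)$. Let $\pi$
be uniform, let $T$ exchange states $1$ and $2$ and fix state $3$, and let $O$
have columns
\[
\delta_3,\qquad r(\delta_1+f),\qquad(\delta_1+\delta_2)/2 .
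\]
Choose $U$ so that its columns have coordinates independent of $n$ in the
orthonormal system $\delta_1,\delta_2,\delta_3,f$. Then $S$ has columns
$s_1,rs_2,s_3$ for a fixed basis $s_1,s_2,s_3$ of $\mathbb R^3$, and
\[
3\Sigma=r(s_1s_2^\top+s_2s_1^\top)+s_3s_3^\top .
\]
Hence $\omega\asymp\sigma_m\asymp r\asymp n^{-1/2}$. As $n\to\infty$, we have
$3\mu\to s_1+s_3$ and $3K\to s_3\otimes s_3\otimes s_3$, and $r\Sigma^{-1}$
tends to a symmetric matrix $H$ of rank two. Each entry of $Q^\top(s_1+s_3)$,
$Q^\top s_3$ and $Q^\top HQ$ is a real analytic function of $Q\in SO(3)$ that
is not identically zero. (For the off-diagonal entries of $Q^\top HQ$, this is
because $H$ is not a multiple of $I$.) So some $Q$ makes all of them nonzero.
After replacing $U$ by $UQ$, the parameter $\Lambda$ is bounded below for large
$n$.

Only state $2$ emits words of $W$, and it never follows itself, so $A_W^2=0$.
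Projecting $\sqrt n\,f$ onto $\range(O)$ gives
$g=\sqrt n\,(\delta_1-\delta_2+2f)/3$. With probability $1/3$ the chain starts
in state $3$ and emits only words $1$ and $2$. So Lemma~\ref{lem:var} gives
\[
V\ge\tfrac13(n/9)^3\asymp\omega^{-4}\sigma_m^{-2}.
\]
The $L_1$ error is at least $|\Prh(W^3)-\Pr(W^3)|$, so (\ref{eq:B}) applies
with $\rho=1$.
\end{proof}

\end{document}
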